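# The largest label method in Lagrange random variate generation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A generalized Lagrange random variable is the size of a Galton-Watson process with offspring generating function $f$, where $m=f'(1)\le 1$ and $f(0)>0$. Suppose that the process has $k$ ancestors, and that real arithmetic and the generation of a sum of any number of offspring variates take unit time. Devroye's branching process method then takes expected time $O((1+\log k)/(1-m))$. Its expected time is infinite when $m=1$ and the variance is finite. With the same access to $f$, we give an exact generator whose expected time is at most $C(1+\log(k/f(0)))$, where $C$ is a universal constant. The case $m=1$ is included, and no further moments are needed. For log-concave offspring distributions with known mean and variance, we also give a rejection method that evaluates the Lagrange probabilities and needs fewer than 23 iterations on average, for every $k$.

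## 1. Lagrange probability distributions.

This note shows that a generator for sums of offspring variates is enough to produce a generalized Lagrange variate in expected time of the order of its expected number of digits.

Let $f$ and $y$ be generating functions of distributions on the nonnegative integers. Throughout,
$$m=f'(1)\le 1,\qquad f(0)>0 .$$
Let $g$ be the generating function that solves $g(s)=sf(g(s))$. The $(f,y)$ generalized Lagrange probability distribution (GLPD) of Consul and Shenton (1972) has generating function $y(g(s))$. Write $S_n$ for a random variable with generating function $f^n$. Write $T_x$ for the size of a Galton-Watson process with offspring generating function $f$ and $x\ge1$ ancestors, the ancestors included. We use Lagrange's formula in the following form (Otter, 1949; Dwass, 1969).

**PROPERTY 1.** *The size $T_x$ is finite with probability one, has generating function $g^x$, and satisfies*
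$$P\{T_x=n\}=\frac xn\,P\{S_n=n-x\},\qquad n\ge1 .$$

Thus $N=T_Y$ is $(f,y)$ GLPD when $Y$ has generating function $y$ and $T_0=0$.

We work in the usual model for variate generation. Operations on real numbers, including log, exp and truncation, take unit time, as does the generation of a uniform $[0,1]$ variate. In sections 2 and 3, a fresh copy of $S_n$ can be requested at unit cost for any $n$, and nothing else is known about $f$.

This is the setting of the branching process method of Devroye (1992), which makes one request per generation. Property 6 of that paper bounds the expected number of generations, for $k$ ancestors, by
$$1+\frac{1+\log k}{1-m}. \tag{1}$$
The same paper shows that the expected number of generations is infinite when $m=1$ and the offspring variance is finite. Its second method, uniform bounding, needs $1+4c\sqrt k$ iterations on average for Poisson, binomial and negative binomial $f$, where $c$ is a constant.

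Faster generators are known for special families. Devroye (1989) has a uniformly fast one for the Poisson-Poisson distribution, and hence, after a shift, for the Borel-Tanner distribution. For later work on this family, see Famoye (1997) and Li, Demirtas and Chen (2021). The universal generator of Barabesi and Pratelli (2014) needs the characteristic function and a finite second moment of the target, which excludes $m=1$. The generation of trees of a prescribed size (Devroye, 2012) is a different problem. We know of no method for general $f$ that improves on (1).

Our main result is Property 7. It states that the *largest label method* is exact and that, for $k$ ancestors, its expected time is at most
$$C\left(1+\log k+\log\frac1{f(0)}\right). \tag{2}$$
Here and below, $C$ and $C'$ denote universal constants whose values may change from line to line. Since $f(0)\ge1-m$, (2) is never of larger order than (1). Moreover, it does not deteriorate as $m\uparrow1$ with $f(0)$ bounded away from zero. In section 4, we reduce the $O(\sqrt k)$ iterations of the uniform bounding method to $10\sqrt5$, for all log-concave $f$.

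Several ingredients are borrowed. Reading a generating function through random labels is van Dantzig's method of collective marks. The conditional laws that result are Boltzmann distributions in the sense of Duchon, Flajolet, Louchard and Schaeffer (2004). Property 4 is a form of Spitzer's (1956) identity, and its Poisson process is that of the faces of the convex minorant of a random walk (Abramson and Pitman, 2011). Such factorizations were used for the approximate simulation of extrema of Lévy processes by Kuznetsov, Kyprianou, Pardo and van Schaik (2011), and by González Cázares, Mijatović and Uribe Bravo (2022). What we add is a descent through the largest labels, which accounts for exactly $k$ ancestors and spends constant expected time, on average, per halving of their number.

## 2. The size of a labelled branching process.

The function $g$ is an increasing bijection of $[0,1]$, with $g(s)\le s$ and $g'>0$. Give each element of a process with $x$ ancestors an independent uniform $[0,1]$ label. All labels are at most $s$ with probability $g(s)^x$. Given this event, the size has generating function
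$$a_{s,x}(t)=\left(\frac{g(st)}{g(s)}\right)^x .$$
Given that the largest label equals $r$, it has generating function
$$b_{r,x}(t)=\frac{t\,g'(rt)\,g(rt)^{x-1}}{g'(r)\,g(r)^{x-1}} .$$
The latter distribution lives on $\{x,x+1,\dots\}$. We need two identities, both immediate from the formulas:
$$b_{r,x}=b_{r,j}\,a_{r,x-j},\qquad 1\le j\le x, \tag{3}$$
$$\int_0^s b_{r,x}(t)\,d\big(g(r)^x\big)=g(st)^x . \tag{4}$$

The algorithm never evaluates $g$. It consults $f$ only through the following experiment, which takes constant time.

```
Probe at r (0 < r < 1).
    generate G with P{G = n} = (1−r) r^(n−1), n ≥ 1
    generate S with generating function f^G
    J ← G − S
    return (G, J)
```

We call a probe *positive* if $J\ge1$, and write $\rho(r)$ for the probability of this event.

**PROPERTY 2.** *For a probe at $r$, $j\ge1$ and $0\le t\le1$,*
$$E\{t^G;\,J=j\}=(1-r)\,t\,g'(rt)\,g(rt)^{j-1}. \tag{5}$$
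*Hence, given $J=j$, $G$ has generating function $b_{r,j}$. Moreover, with $w=g(r)$,*
$$\rho(r)=\frac{(1-r)g'(r)}{1-w},\qquad P\{J=j\}=\rho(r)(1-w)w^{j-1}.$$

PROOF. By Property 1, the left side of (5) is
$$(1-r)\sum_{n\ge1}r^{n-1}t^n\,\frac nj\,P\{T_j=n\}=\frac{(1-r)t}{j}\,(g^j)'(rt).$$
The other statements follow by setting $t=1$. □

So a positive probe yields the size of a whole conditioned population, although we do not get to choose its number of ancestors. Positive probes do not become rare near criticality.

**PROPERTY 3.** *For $0<r<1$ and $k\ge1$,*
$$\rho(r)\ge\frac{g(r)}{1+g(r)},\qquad E\log T_k\le4+2\log k+\log\frac1{f(0)} .$$

PROOF. Write $f(w)-w=(1-w)h(w)$, where
$$h(w)=1-\sum_{i\ge0}P\{S_1>i\}\,w^i .$$
The function $h$ is concave, with $h(0)=f(0)$ and $h(1)=1-m\ge0$. Therefore
$$h(w)\ge f(0)(1-w),\qquad -(1-w)h'(w)\le h(w).$$
Put $w=g(r)$, so that $r=w/f(w)$. Then
$$1-r=\frac{(1-w)h(w)}{f(w)},\qquad g'(r)=\frac{f(w)^2}{f(w)-wf'(w)} .$$
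Also, $f(w)-wf'(w)=h(w)-w(1-w)h'(w)\le(1+w)h(w)$. Hence
$$\rho(r)=\frac{f(w)h(w)}{f(w)-wf'(w)}\ge\frac{f(w)}{1+w}\ge\frac w{1+w}.$$

The formulas above also give $1-r\ge f(0)(1-g(r))^2$. For $u\ge1$, take $r=e^{-1/u}$ to obtain
$$P\{T_k\ge u\}\le\frac{1-g(r)^k}{1-e^{-1}}\le\frac{2k}{\sqrt{u f(0)}} .$$
Integration of this tail yields $E\log T_k\le\log(4k^2/f(0))+2$. □

Put $\Lambda(s)=\log(1/(1-s))$. A *scan* of $(0,s)$ consists of a Poisson process on $(0,s)$ with intensity $dr/(1-r)$, together with an independent probe at each of its points. Its expected number of probes is $\Lambda(s)$. With fresh uniform variates $U$, the points can be generated upwards from $0$ by $r\leftarrow1-(1-r)U$, or downwards from $s$ by $r\leftarrow1-(1-r)/U$.

Let $G^*$ and $J^*$ be the sums of $G$ and $J$ over all probes of the scan. For $r\le s$, let $M(r)$ be the sum of $J$ over the positive probes at points of $(0,r]$. Note that $J^*\le M(s)$.

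**PROPERTY 4.** *For $x\ge1$, $0<r\le s<1$ and $0<t<1$,*
$$P\{M(r)\ge x\}=g(r)^x, \tag{6}$$
$$E\{t^{G^*}g(t)^{x-J^*};\,M(s)<x\}=g(t)^x-g(st)^x . \tag{7}$$

PROOF. Let $G^+$ be the sum of $G$ over the positive probes. By (5) and the exponential formula for Poisson processes, for $0\le c,t\le1$,
$$E\{t^{G^+}c^{M(s)}\}=\exp\int_0^s\left(\frac{ct\,g'(rt)}{1-c\,g(rt)}-\frac{g'(r)}{1-g(r)}\right)dr=\frac{1-g(s)}{1-c\,g(st)} .$$
Thus
$$E\{t^{G^+};\,M(s)=j\}=(1-g(s))\,g(st)^j,\qquad j\ge0. \tag{8}$$
Taking $t=1$, with $r$ in place of $s$, proves (6).

Every probe satisfies
$$E\{t^Gg(t)^{-J}\mid G\}=\big(tf(g(t))/g(t)\big)^G=1 .$$
Hence $Z=t^{G^*}g(t)^{-J^*}$ has mean one. The positive probes and the other probes form independent Poisson processes. By (8), it follows that $E\{Z;M(s)=j\}=\kappa\theta^j$, where $\theta=g(st)/g(t)<1$ and $\kappa$ does not depend on $j$. Summing over $j$ gives $\kappa=1-\theta$. So $E\{Z;M(s)<x\}=1-\theta^x$, and multiplication by $g(t)^x$ gives (7). □

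## 3. The largest label method.

Suppose that the largest label $r$ of a population with $x$ ancestors is known. By (3), a probe at $r$ with $J$ near $x/2$ accounts for about half of the ancestors, including the one whose family holds that label. The other families are only constrained to have their labels below $r$. We draw their largest label, and repeat.

```
Procedure DESCENT(r, x).
    if x = 1 then
        probe at r until J = 1
        return G
    else
        probe at r until x/3 ≤ J ≤ 2x/3
        return G + DESCENT(LABEL(r, x−J), x−J)
```

The next largest label is found by rejection. The acceptance probability involves $g$, so it is realized as an event rather than computed.

```
Procedure LABEL(s, x).
    repeat (one trial per pass)
        scan (0,s) downwards, stopping at the first positive probe
        if there is one then
            let R be its point and J1 its value of J
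            probe at R until two more positive values J2, J3 are seen
            if J1 + J2 ≤ x+1 < J1 + J2 + J3 then return R
```

The descent is slow to start when the first label is extremely close to one. We therefore look for that label below a threshold $s$. If it is not there, (7) lets us replace the problem by a new one of the same kind, and we square $1-s$.

```
Largest label method.
    generate Y with generating function y
    if Y = 0 then return 0
    (n, x) ← (0, Y)
    for i = 0, 1, 2, ... do (stage i)
        s ← 1 − exp(−2^i)
        scan (0,s) upwards
        if M(s) ≥ x then
            R ← the smallest point r with M(r) ≥ x
            return n + DESCENT(R, x)
        else (n, x) ← (n + G*, x − J*)
```

Since $J^*\le M(s)$, $x$ remains positive. We define the *cost* as the total number of probes, trials and stages. Apart from the generation of $Y$, the running time is at most a constant times one plus the cost. We analyze the three procedures from the inside out.

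**PROPERTY 5.** *Let $0<s<1$, $x\ge1$ and $z=g(s)$. If $R$ is the output of* LABEL$(s,x)$*, then $g(R)^x$ is uniform on $(0,z^x)$. The expected cost is at most*
$$\frac{20}{(x+1)(1-z)z^x}+\frac{12\Lambda(s)}{(x+1)z^x}.$$

PROOF. By Property 2, the positive probes of a scan have intensity $g'(r)\,dr/(1-g(r))$. The probability that there is none in $(r,s)$ is thus
$$Q(r)=\frac{1-z}{1-g(r)} .$$
In one trial, $w=g(R)$ therefore has the defective density $(1-z)/(1-w)^2$ on $(0,z)$.

Given $R$, the variables $J_1,J_2,J_3$ are distributed as successive waiting times in Bernoulli trials with success probability $1-w$. The test asks for exactly two successes among the first $x+1$ of these. It is passed with probability $\binom{x+1}2(1-w)^2w^{x-1}$. The accepted $w$ thus has defective density $\binom{x+1}2(1-z)w^{x-1}$ on $(0,z)$. This proves the first claim, and shows that a trial succeeds with probability
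$$\alpha=\tfrac12(x+1)(1-z)z^x .$$

The expected number of probes in the downward scan is
$$I=\int_0^sQ(r)\,\frac{dr}{1-r}.$$
The defective density of $R$ is $Q(r)\rho(r)/(1-r)$, and $J_2,J_3$ require $2/\rho(R)$ probes on average. They therefore contribute $2I$.

Where $g(r)\le1/2$, we have $Q(r)\le2(1-z)$. Where $g(r)>1/2$, Property 3 gives $\rho(r)\ge1/3$, so the integrand of $I$ is at most three times the defective density of $R$. Hence
$$I\le3+2(1-z)\Lambda(s).$$
By Wald's identity, the expected cost is $(1+3I)/\alpha$, and the bound follows. □

**PROPERTY 6.** *For $0<r<1$ and $x\ge1$, the output of* DESCENT$(r,x)$ *has generating function $b_{r,x}$. If $x=1$, the expected cost is $1/((1-r)g'(r))$. If $x\ge2$ and $v=g(r)^x$, it is at most*
$$C\left(\log x+\frac1{1-v}+\frac{1+\Lambda(r)}{v^{2/3}}\right).$$

PROOF. The case $x=1$ is contained in Property 2. For $x\ge2$, the interval $[x/3,2x/3]$ contains at least $x/4$ integers, all of them between $1$ and $x-1$. Given that $J=j$ is accepted, $G$ has generating function $b_{r,j}$. By induction on $x$, Property 5 and (4), the recursive call independently returns a variate with generating function $a_{r,x-j}$. The first claim now follows from (3).

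We call each level of the recursion a *round*. Labels decrease from round to round, so the initial value $\Lambda=\Lambda(r)$ bounds all later ones. For a round with arguments $(r,x)$, put
$$w=g(r),\qquad v=w^x,\qquad A=\frac1{1-v},\qquad B=v^{-2/3}.$$
Primes refer to the next round.

*The cost of one round.* Let $x\ge2$. By Properties 2 and 3, and since $x(1-w)\ge1-v$, a probe is accepted with probability at least
$$\frac w2\,(1-w)\,\frac x4\,w^{2x/3-1}\ge\frac{(1-v)v^{2/3}}8=\frac1{8AB}.$$
Next, $x'=x-J$ lies in $[x/3,2x/3]$. Thus $(x'+1)(1-w)\ge(1-v)/3$ and $w^{x'}\ge v^{2/3}$. By Property 5, the call of LABEL has expected cost at most $60AB+36\Lambda B/x$.

If $x'=1$, we charge the last round to the present one. In that case $x\in\{2,3\}$, and the next label has density $g'(u)/w$ on $(0,r)$. The expected cost of the last round is then
$$\int_0^r\frac{g'(u)}{w}\,\frac{du}{(1-u)g'(u)}\le\frac\Lambda w\le\frac{3\Lambda B}x .$$
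Finally, $AB=B+v^{1/3}A\le A+B$. So the expected charge to the round is at most
$$68(A+B)+39\Lambda B/x . \tag{9}$$

*The passage to the next round.* By Property 5, $v'=w^{x'}U$, where $U$ is uniform and independent of $x'$ and of the earlier rounds. Hence
$$v^{2/3}U\le v'\le v^{1/3}U .$$
We use $\int_0^1du/(1-au)\le1+\log(1/(1-a))$ and $1-v\le3(1-v^{1/3})$. Conditionally on the arguments of the present round,
$$EA'\le1+\log(3A)\le\frac A2+2,$$
$$EB'\le v^{-4/9}\,EU^{-2/3}=3B^{2/3}\le\frac B2+16,$$
$$E\frac{B'}{x'}\le\frac{9B^{2/3}}x\le\frac B{2x}+\frac{432}x .$$

*Summation.* Number the rounds with $x\ge2$ by $l=0,\dots,d-1$. As $x_{l+1}\le2x_l/3$, we always have
$$d\le3\log x_0,\qquad \sum_{l<d}\frac1{x_l}\le\frac32 .$$
Let $\Sigma_1=E\sum_{l<d}(A_l+B_l)$ and $\Sigma_2=E\sum_{l<d}B_l/x_l$. The event $\{l<d\}$ is determined when round $l$ begins. Since $d$ is bounded, the three inequalities above show that $\Sigma_1$ and $\Sigma_2$ are finite, and that
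$$\Sigma_1\le A_0+B_0+\frac{\Sigma_1}2+54\log x_0,\qquad \Sigma_2\le\frac{B_0}2+\frac{\Sigma_2}2+648 .$$
Hence $\Sigma_1\le2(A_0+B_0)+108\log x_0$ and $\Sigma_2\le B_0+1296$. Insert these in (9), and recall that $B_0\ge1$. □

We can now prove the main result. Write $\log^+x=\log\max(x,1)$.

**PROPERTY 7.** *Let $f'(1)\le1$ and $f(0)>0$. The largest label method halts with probability one, and its output $N$ is $(f,y)$ GLPD. If variates with generating function $f^n$ have unit cost, then its expected time, apart from the generation of $Y$, is at most*
$$C\,(1+E\log^+N)\le C'\left(1+E\log^+Y+\log\frac1{f(0)}\right),$$
*where $C$ and $C'$ depend on neither $f$ nor $y$.*

PROOF. By conditioning on $Y$, we may assume that $Y=k\ge1$. Let $s_i=1-\exp(-2^i)$, so that $\Lambda(s_i)=2^i$. Let $D_i$ be the event that stage $i$ is reached, and let $(n_i,x_i)$ be the state at its start.

*Exactness.* Condition on the state $(n,x)$ at stage $i$. By (6), for $r\le s_i$, the probability of entering the descent with $R\le r$ is $g(r)^x$. By Property 6 and (4), this branch contributes $t^ng(s_it)^x$ to $Et^N$. By (7), the other branch contributes $t^n(g(t)^x-g(s_it)^x)$ to the expected value of $t^{n_{i+1}}g(t)^{x_{i+1}}$. The two contributions add up to $t^ng(t)^x$. By induction,
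$$g(t)^k=E\{t^N;\,D_i^c\}+E\{t^{n_i}g(t)^{x_i};\,D_i\},\qquad0<t<1. \tag{10}$$
Take $t=s_i$ in (10) to get
$$g(s_i)^k\le P\{D_i^c\}+E\{g(s_i)^{x_i};\,D_i\}=1-P\{D_{i+1}\}.$$
Therefore
$$P\{D_{i+1}\}\le E\{1-s_i^{T_k}\}\le E\min\big(1,\,T_ke^{-2^i}\big). \tag{11}$$
This tends to zero, so the algorithm halts with probability one. Letting $i\to\infty$ in (10) gives $Et^N=g(t)^k$.

*Expected cost.* Condition again on the state $(n,x)$ at stage $i$. The stage itself has expected cost $1+2^i$. We add the expected cost of a descent begun at this stage, counted as zero if there is none.

If $x=1$, Property 6 shows that this is
$$\int_0^{s_i}\frac{g'(r)\,dr}{(1-r)g'(r)}=2^i .$$
If $x\ge2$, then $v=g(R)^x$ has defective density one on $(0,g(s_i)^x)$, and $g(s_i)^x\le s_i$. By Property 6, the expected cost of the descent is at most
$$C\,g(s_i)^x\log x+C\int_0^{s_i}\left(\frac1{1-v}+\frac{1+2^i}{v^{2/3}}\right)dv\le C\,g(s_i)^x\log x+7C\,2^i .$$

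Let $X$ be the value of $x$ with which the descent begins. Since $g(s_i)^x$ is the conditional probability that it begins at stage $i$, the total expected cost is at most
$$C\,E\log X+C\sum_{i\ge0}2^iP\{D_i\}.$$
The descent returns at least $X$, so $E\log X\le E\log N$.

For the series, fix $u\ge1$ and split the following sum according to whether $2^i\le2\log u$ or not:
$$\sum_{i\ge0}2^i\min\big(1,ue^{-2^i}\big)\le4\log u+\sum_{i\ge0}2^ie^{-2^{i-1}}\le4\log u+3 .$$
By (11), $\sum_i2^iP\{D_i\}\le7+8E\log N$. This proves the first bound. The second follows from Property 3. □

The constants in these proofs are large, and we have not tried to optimize them. For $m$ well below one, the branching process method remains the simpler choice. The gain also depends on a fast generator for $f^n$, and is lost if $S_n$ is formed term by term. We do not know whether the order $\log k$ is optimal.

THE ROLE OF $f(0)$. No exact method that sees $f$ only through copies of $S_n$ can have an expected time bounded in terms of $k$ alone. Take $k=1$ and $f_\varepsilon(s)=\varepsilon+(1-\varepsilon)s$, for which $P\{N=j\}\le\varepsilon$ for all $j$. Run the method with every request answered by $S_n=n$. Under $f_\varepsilon$, any finite list of such answers occurs with probability tending to one as $\varepsilon\downarrow0$. If the run could output some $j$ with positive probability, dominated convergence would contradict $P\{N=j\}\le\varepsilon$. So the run almost surely never halts, and the running time under $f_\varepsilon$ tends to infinity in probability. □

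THE CLASSICAL FAMILIES. An infinitely divisible $f$ is compound Poisson with rate at most $m$, so $f(0)\ge1/e$. This covers the Poisson distribution and the negative binomial distribution of any real shape. A binomial $f$ with at least two trials has $f(0)\ge1/4$. Uniformly fast generators for $f^n$ exist in all three cases (Devroye, 1986). The expected time is thus $O(1+\log k)$, uniformly over all parameters with $m\le1$. □

THE NEYMAN-DELTA GLPD. Let $f(s)=\exp(\lambda(e^{\theta(s-1)}-1))$ with $\lambda\theta\le1$. Then $S_n$ is Poisson $(\theta L)$, where $L$ is Poisson $(n\lambda)$. The expected time is again uniformly $O(1+\log k)$, and the series for the Lagrange probabilities is never evaluated. □

FINITELY MANY OFFSPRING VALUES. If $f$ has $d$ atoms, then $S_n$ is a linear function of a multinomial vector, which requires at most $d$ binomial variates. The expected time is $O(d(1+\log(k/f(0))))$, wherever the atoms lie. □

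## 4. Uniform bounding after a change of scale.

When the probabilities $\pi_n=P\{T_k=n\}$ are available, the dependence on $k$ can be removed for a large class of offspring distributions. A distribution $(q_j)$ on the integers is *log-concave* if its support is an interval and $q_j^2\ge q_{j-1}q_{j+1}$ for all $j$. We use three known facts.

* Log-concavity is preserved by convolution (Hoggar, 1974).
* A log-concave distribution with variance $\tau^2>0$ has $\max_jq_j\le1/\tau$ (Bobkov, Marsiglietti and Melbourne, 2022, Theorem 1.1).
* Every mode of a unimodal density lies within $\sqrt3$ standard deviations of the mean (Johnson and Rogers, 1951).

Let $f$ be log-concave with variance $\sigma^2>0$. (If $\sigma=0$, then $T_k=k$.) Put
$$\delta=1-m,\qquad u(t)=\frac{\delta t-k}{\sigma\sqrt t},\qquad\psi(v)=\min\left(1,\frac5{v^2}\right).$$
The increasing map $u$ is the one used by Michael, Schucany and Haas (1976) for the inverse Gaussian distribution. It is natural here because that distribution is a limit of GLPD's (Consul and Shenton, 1973), a fact exploited for Poisson $f$ by Devroye (1989).

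**PROPERTY 8.** *If $f$ is log-concave, with $m\le1$ and $\sigma>0$, then for all $n\ge k\ge1$,*
$$\pi_n\le\frac k{\sigma n^{3/2}}\,\psi(u(n)).$$

PROOF. Let $(q_j)$ be log-concave with mean $\mu$, variance $\tau^2>0$ and a mode $a$. We claim that
$$\tau q_j\le\psi\big((j-\mu)/\tau\big). \tag{12}$$
Applied to $S_n$ at $j=n-k$, this gives the result by Property 1.

Put $v=(j-\mu)/\tau$. For $|v|\le\sqrt5$, (12) is the second fact above. By symmetry, we may assume that $v>\sqrt5$.

Adding an independent uniform $[-1/2,1/2]$ variable produces a unimodal density with modes $a\pm1/2$. Thus $(|a-\mu|+1/2)^2\le3\tau^2+1/4$, which implies $|a-\mu|\le\sqrt3\,\tau$. For $\sqrt3\,\tau<t\le v\tau$, the integer $i=\lceil\mu+t\rceil$ lies in $[a,j]$. So $q_i\ge q_j$ and $(i-\mu)^2\ge t^2$. Each $i$ arises from a set of values of $t$ of length at most one. Hence
$$\tau^2\ge q_j\int_{\sqrt3\tau}^{v\tau}t^2\,dt=q_j\tau^3\,\frac{v^3-3\sqrt3}3 .$$
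It remains to note that $3/(v^3-3\sqrt3)\le5/v^2$ for $v\ge\sqrt5$. □

Let $n^*=k/\delta$, with $n^*=\infty$ if $\delta=0$. Call an integer $n\ge k$ *central* if $|n-n^*|<1$. There are at most two central integers. To every other $n\ge k$, assign the interval
$$I_n=\begin{cases}[u(n),u(n+1)),&n\le n^*-1,\\ (u(n-1),u(n)],&n\ge n^*+1,\end{cases}$$
and let $\ell_n$ be its length. Define $H(v)=4\psi(v)$ for $v<0$, and $H(v)=\psi(v)$ for $v>0$.

```
Rescaled uniform bounding method.
    with one uniform variate, return each central n with probability π_n
    if nothing was returned, repeat
        generate U1, U2, W uniform on [0,1]
        V ← √5 U1/U2; with probability 4/5, V ← −V
        if δ > 0 or V < 0 then
            t ← ( 2k / (√(σ²V² + 4δk) − σV) )²
            if V < 0 then X ← ⌊t⌋ else X ← ⌈t⌉
            if X ≥ k, X is not central and W ℓ_X H(V) ≤ π_X
                then return X
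```

**PROPERTY 9.** *If $f$ is log-concave, with $m\le1$ and $\sigma>0$, then for every $k\ge1$ this algorithm returns an $(f,s^k)$ GLPD variate. The expected number of iterations is at most $10\sqrt5<23$.*

PROOF. The variate $V$ has density $H/(10\sqrt5)$, and $t$ solves $u(t)=V$. For a noncentral $n\ge k$, we have $X=n$ if and only if $V\in I_n$.

If $n\le n^*-1$, then $H\ge4\psi(u(n))$ on $I_n$, and
$$\ell_n\ge\frac k\sigma\left(\frac1{\sqrt n}-\frac1{\sqrt{n+1}}\right)\ge\frac k{4\sigma n^{3/2}} .$$
If $n\ge n^*+1$, then $H\ge\psi(u(n))$ on $I_n$. In this case $\ell_n\ge k/(\sigma n^{3/2})$, because on $[n-1,n]$,
$$u'(t)=\frac{\delta t+k}{2\sigma t^{3/2}}\ge\frac k{\sigma n^{3/2}} .$$

In both cases, Property 8 gives $\pi_n\le\ell_nH(v)$ for $v\in I_n$. One iteration therefore returns $n$ with probability
$$\int_{I_n}\frac{H(v)}{10\sqrt5}\,\frac{\pi_n}{\ell_nH(v)}\,dv=\frac{\pi_n}{10\sqrt5}.$$
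Let $\beta$ be the total probability of the noncentral integers. The loop is entered with probability $\beta$. Once entered, it returns $n$ with probability $\pi_n/\beta$, after $10\sqrt5/\beta$ iterations on average. □

THE CLASSICAL DELTA GLPD'S. The Poisson and binomial distributions are log-concave, as are the negative binomial distributions of shape at least one. For these, $\pi_n$ can be evaluated in constant time if the gamma function has unit cost. A single algorithm is then uniformly fast in all parameters, $k$ included, for the Borel-Tanner, Consul and Haight distributions, and for the negative binomial-delta distributions of shape at least one. Smaller shapes are not log-concave, and are covered by Property 7. □
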